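# How Far Sparse Masks Transfer in Zeroth-Order Fine-Tuning: Tight Bounds for Convex Families of Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning can replace the dimension $d$ in its convergence rate by $k/c$ when the $k$ largest entries of each gradient carry a fraction $c$ of its squared norm. This guarantee needs a new mask at every step, whereas the mask used in practice is chosen once and transferred to every task. We determine the worst-case cost of that change when the sparse gradients lie in a convex set of sparse vectors. This happens, for example, if sparsity holds at all points of a convex loss, or for all data mixtures in logistic regression.

For noiseless ZO-SGD with $k\ge4$, $c\le1/2$ and $d\ge k/c$, the best frozen mask turns $k/c$ into $\Theta(\min\{d,k^2/c^3\})$. The lower bound holds for every constant step size, on a convex task chosen after the mask. Adding one fixed perturbation direction inside a mask of size $O(k/c)$ lowers the factor to $O(k/c^2)$. At standard step sizes, no frozen perturbation covariance improves on the order $\min\{d,k/c^2\}$. We also find the exact limit on the fraction of every gradient that a mask of dimension-independent size can be guaranteed to retain. For $c=1/2$ and $k\ge3$ it is $1/(8k-7)$.

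## 1 Introduction

ZO methods fine-tune a large language model (LLM) from loss values alone, which removes the memory cost of backpropagation [2]. Their worst-case iteration count, however, grows linearly with the number of perturbed parameters.

**Sensitive Parameters.** Guo et al. [1] perturb only the $k$ parameters with the largest squared gradient entries. If these carry a fraction $c$ of the squared gradient norm, the factor $d$ in the convergence rate becomes $k/c$. They report $c\approx1/2$ at $k/d\approx10^{-3}$ for models with about seven billion parameters.

**From Dynamic Masks to Transferred Masks.** The theorem in [1] re-selects the mask at each step. The proposed method selects it once from pre-training data, quantizes all other weights, and sends the model to a device whose task is unknown. Measurements, and the observation that gradient features can change little during fine-tuning [3], support this step, but the theorem does not cover it. We therefore ask:

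*If every gradient is sparse, must one mask serve all of them? How much of the $k/c$ rate can the best such mask keep?*

**Our Approach: Sparsity That Survives Mixing.** Sparsity of individual gradients is not enough, since different tasks could use different coordinates. But a mixture of datasets is again a dataset, and its gradient is the corresponding convex combination. If sparsity holds regardless of the dataset, we obtain a *convex* set of sparse vectors. Such sets turn out to have a common set of important coordinates, whose size does not depend on $d$.

**Summary of Contributions.** Table 1 collects the rates.

- We show that the $k/c$ rate does not extend to transferred masks, however they are selected. For one convex family of sparse gradients, every mask has a task that takes $\Omega(\min\{d,k^2/c^3\})$ ZO-SGD steps per digit of accuracy, at every constant step size (Theorem 1).
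- We match this bound with a structure theorem. Every convex family of sparse gradients has a mask of size $O(k/c)$ and one direction inside it, such that each gradient is large on the mask or correlates with the direction. An online rule learns the pair with $O(k/c)$ updates. Using the direction gives the factor $O(k/c^2)$ (Theorem 2).
- We find the exact retention constant for $k\ge3$ (Theorem 3). We also show that exact stationarity of pre-training on the same example pool restores retention of order $c$ at the pre-trained weights (Theorem 4).

**Table 1.** The factor that replaces $d$ in the noiseless rate (Definition 3), for $k\ge4$, $c\le1/2$ and $d\ge k/c$. The last two columns are worst-case values, tight up to absolute constants.

| Set of sparse gradients | Dynamic mask [1] | Best frozen mask | Best frozen covariance |
|---|---|---|---|
| Arbitrary | $k/c$ | $d$ | $d$ |
| Convex | $k/c$ | $\min\{d,k^2/c^3\}$ | $\min\{d,k/c^2\}$ |
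| Linear subspace | $k/c$ | $\min\{d,k/c^2\}$ | $k/c$ |

## 2 Background and Related Works

This section fixes the optimizer and reviews what is known about sparse masks.

### 2.1 Zeroth-Order Optimization

As in the analysis of [1], we take the two-point estimator [4, 5] in the limit of vanishing perturbation radius. We use full-batch losses, so that the rate depends only on the choice of perturbation.

**Definition 1 (ZO-SGD with a frozen covariance).** Given a nonzero positive semidefinite matrix $\Sigma$ and a step size $\eta>0$, iterate
$$w_{t+1}=w_t-\eta\,\langle\nabla F(w_t),z_t\rangle\,z_t,\qquad z_t\sim\mathcal N(0,\Sigma)\ \text{independently}.$$
A *frozen mask* $S\subseteq[d]$ is the case $\Sigma=P_S$, the coordinate projection onto $S$.

Adding surrogate directions to an isotropic covariance is the idea of guided evolutionary strategies [6]. Our covariance has this form. The new point is that a single direction, fixed in advance, is enough for a whole convex family of sparse gradients.

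### 2.2 Sparsity in Fine-Tuning

Sung et al. [7] choose fixed masks from the Fisher diagonal, and Sparse MeZO [8] uses weight magnitudes. Ran et al. [9] share one pre-training mask among federated clients. The closest analysis is by Wen et al. [10]. They compare a calibrated mask with the best row-wise mask for the same distribution, and prove convergence *assuming* that the fixed mask retains a given fraction of each gradient. We determine how large that fraction must be, given only sparsity and convexity. We know of no published bound of this kind.

Our notion of sparsity is the one in [1] and in Qiu and Tong [11]. In random matrix theory such vectors are called compressible [12]. Compressed-sensing optimizers [11, 13] locate new coordinates as they run, so they need all weights to remain trainable. Recent lower bounds for smooth ZO optimization [14, 15] concern oracle complexity rather than the choice of a shared mask.

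Our proofs borrow Novikoff's perceptron argument [16], greedy sign choices from balancing games [17], and a standard $\ell_1$–$\ell_2$ tail estimate [18]. Theorem 4 uses a walk that freezes coordinates on the boundary of a cube, as in discrepancy theory [19, 20].

## 3 The Limits of Transferable Sparsity

We define the gradient families, relate masks to convergence rates, and then state the lower and upper bounds. All proofs are in Appendix B.

### 3.1 Convex Families of Sparse Gradients

Let $1\le k\le d$ be an integer and $0<c\le1$. Write $v_S=P_Sv$.

**Definition 2 (Sparse cone).** A vector $v\in\mathbb R^d$ is *$(k,c)$-sparse* if $\|v_J\|^2\ge c\|v\|^2$ for some $J$ with $|J|\le k$. A *$(k,c)$-sparse cone* is a closed convex cone $\mathcal C\ne\{0\}$ consisting of such vectors. A *task* is a differentiable function $F$, bounded below, with $\nabla F(w)\in\mathcal C$ for all $w$.

Sparsity is preserved by scaling and by limits. Hence any convex set of sparse vectors lies in a sparse cone. Such sets arise in three ways.

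- **Mixtures at the pre-trained weights.** Fix any differentiable model and a pool of examples. The gradients of all mixtures of these examples form a convex set. Here our results describe the gradients at that one weight vector.
- **Fixed features.** In logistic regression on fixed features, changing the weights multiplies each example's gradient by a positive number. The cone of mixtures is then the same at all weights, and it covers the entire fine-tuning run.
- **One convex loss.** If $F$ is convex and differentiable on $\mathbb R^d$, the range of $\nabla F$ lies between the domain of its conjugate and the relative interior of that domain [21, Theorem 23.4 and Corollary 23.5.1]. Its closure is therefore convex.

Definition 2 asks for more than sparsity along one trajectory. Our upper bounds need this, and our lower bounds hold in spite of it.

### 3.2 Convergence Rate of a Frozen Perturbation

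**Definition 3 (Retention and rate factor).** For a cone $\mathcal C$, let
$$\gamma(\Sigma)=\min_{u\in\mathcal C,\ \|u\|=1}u^\top\Sigma u,\qquad R(\Sigma)=\frac{\operatorname{Tr}\Sigma}{\gamma(\Sigma)},$$
with $R=\infty$ when $\gamma=0$. For a mask we write $\gamma(S)=\min_u\|u_S\|^2$ and $R(S)=|S|/\gamma(S)$. For an arbitrary set of gradients, take the infimum over its normalized nonzero elements.

The following standard calculation shows that $R$ determines the convergence rate. Here $F^*=\inf F$, and PL refers to the Polyak–Łojasiewicz inequality (Appendix B.1).

**Proposition 1 (The rate factor governs convergence).** Let $\mathcal C$ be a $(k,c)$-sparse cone and $R=R(\Sigma)$.

(a) For an $L$-smooth task and $\eta=1/(3L\operatorname{Tr}\Sigma)$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{6RL\,(F(w_0)-F^*)}{T}.$$
If the task is also $\mu$-PL, then
$$\mathbb EF(w_T)-F^*\le\Big(1-\frac{\mu}{3LR}\Big)^T(F(w_0)-F^*).$$
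Both bounds hold with $R=k/c$ if the top-$k$ mask is re-selected at every step.

(b) Some convex task with $L=\mu=1$ and $F(w_0)>F^*=0$ satisfies $\mathbb EF(w_T)\ge(1-2/R)_+^{2T}F(w_0)$ for every $\eta\le2/\operatorname{Tr}\Sigma$ and $T\ge1$.

The dynamic case of (a) is the noiseless part of [1, Theorem 1], up to constants.

### 3.3 A Lower Bound for Every Transferred Mask

**Theorem 1 (Cost of freezing the mask).** Let $k\ge4$, $c\le1/2$ and $d\ge k/c$. There is a $(k,c)$-sparse cone in $\mathbb R^d$ with the following properties.

(a) Every mask $S$ and every covariance $\Sigma$ satisfy
$$R(S)\ge\min\Big\{\frac d2,\ \frac{k^2}{200c^3}\Big\},\qquad R(\Sigma)\ge\min\Big\{\frac d2,\ \frac{k}{20c^2}\Big\}.$$

(b) For every mask $S$ and starting point $w_0$, there is a convex task with $L=\mu=1$ and $F(w_0)>F^*=0$ such that, for **every** constant step size $\eta>0$ and every $T\ge1$,
$$\mathbb EF(w_T)\ge\frac1{16}\Big(1-\frac{400}{\min\{d,k^2/c^3\}}\Big)_+^{2T}F(w_0).$$

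On the same tasks, the dynamic mask contracts the expected loss by $1-c/(3k)$ per step.

The construction starts from gradients $\delta e_1+e_j$, each with a private coordinate $j$ and a small shared component. In a sum of $N\ge k$ of them, the private entries have squared norm $N$, while the shared entry has square $N^2\delta^2$. The top $k$ entries thus carry about $k+N^2\delta^2\ge2\sqrt k\,\delta N$. This keeps every mixture sparse once $\delta$ is of order $c/\sqrt k$. Yet a mask that omits $j$ retains at most $\delta^2\approx c^2/k$ of the $j$th gradient. Two further components force the mask to be large and the step size to be small.

Once $k\ge c^{3/2}\sqrt d$, no frozen mask gains more than a constant factor over dense ZO-SGD in the worst case. For $d=7\cdot10^9$, $k=10^{-3}d$ and $c=1/2$, part (a) gives $R(S)\ge d/2$, whereas $k/c=d/500$. Part (a) uses only finitely many gradients, so it also applies to logistic regression on a finite pool. Thus the transfer measured in [1] reflects more than sparsity and fixed features.

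### 3.4 Our Proposal: One Mask and One Direction

In the example above, the shared direction is small in each gradient but always has the same sign. One such direction accounts for the loss in every sparse cone. The following rule finds it from gradients, so it would run during calibration.

**Algorithm 1 (Mask perceptron).** Set $\alpha=c/65$ and $a=a'=b=b'=0\in\mathbb R^d$. At all times the mask is
$$S=\{i:\ |b(i)|+|b'(i)|\ge1\}.$$
For each incoming nonzero gradient, normalized to a unit vector $u$:

1. If $\|u_S\|^2\ge\alpha$ or $\langle a,u\rangle\ge\alpha$, go to the next gradient.
2. Otherwise put $p=u_S$ and $q=u-p$. Choose $s\in\{-1,1\}$ with $s\big(\langle b',q\rangle-\frac{16}{c}\langle a',p\rangle\big)\ge0$.
3. Update $a\leftarrow a+p$, $\ a'\leftarrow a'+sp$, $\ b\leftarrow b+q$, $\ b'\leftarrow b'+sq$.

**Theorem 2 (Structure of sparse cones).** Let $\mathcal C$ be a $(k,c)$-sparse cone. On any sequence from $\mathcal C$, even an adaptive one, Algorithm 1 makes at most $49k/c$ updates and maintains
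$$|S|\le72k/c,\qquad \operatorname{supp}(a)\subseteq S,\qquad\|a\|\le\tfrac32\sqrt k .$$
Consequently, there is a pair $(S,a)$ with these properties such that every unit vector $u\in\mathcal C$ satisfies
$$\|u_S\|^2\ge\frac c{65}\qquad\text{or}\qquad\langle a,u\rangle\ge\frac c{65}.\tag{1}$$
For this pair,
$$\gamma(S)\ge\frac{c^2}{10^4k},\qquad R(S)=O\Big(\frac{k^2}{c^3}\Big),\qquad R\Big(P_S+\frac{65}{c}aa^\top\Big)=O\Big(\frac k{c^2}\Big).$$

The full mask has $R=d$, so both bounds in Theorem 1(a) are tight. The mask size is also optimal in order. A coordinate subspace of dimension $\lfloor k/c\rfloor$ is a sparse cone, and a mask with positive retention must contain all of its coordinates.

To sample the last covariance, add $\sqrt{65/c}\,\zeta a$ to the usual masked Gaussian vector, where $\zeta$ is an independent standard normal scalar. This stores one extra number per trainable weight. Weights outside $S$ never change, so they can remain quantized.

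## 4 Sharper Bounds and the Role of the Assumptions

We now consider three further questions.

- **RQ1:** Exactly how much retention can a larger mask guarantee?
- **RQ2:** Can pre-training exclude the hard instance?
- **RQ3:** How large must the mixtures be for their sparsity to imply transfer?

### 4.1 RQ1: The Exact Retention Constant

For $k\ge3$ and $0<c<1$, define
$$\beta=\max_{N\in\{1,2,\dots\}}\frac{cN-(k-1)}{(1-c)N^2},\qquad\psi(k,c)=\frac{\beta}{1+\beta}.$$
If $2(k-1)/c$ is an integer, it attains the maximum, and
$$\psi(k,c)=\frac{c^2}{c^2+4(1-c)(k-1)}.$$
In particular, $\psi(k,1/2)=1/(8k-7)$.

**Theorem 3 (Exact retention).** Let $k\ge3$ and $0<c<1$.

(a) For every $\varepsilon>0$ there is $K=K(k,c,\varepsilon)$ such that every $(k,c)$-sparse cone, in any dimension, has a mask with $|S|\le K$ and $\gamma(S)\ge\psi(k,c)-\varepsilon$.

(b) For every $d>k$ there is a $(k,c)$-sparse cone in $\mathbb R^d$ with $\gamma(S)\le\psi(k,c)$ for every $S\ne[d]$.

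For $c\le1/2$, a mask containing all but one of the weights therefore guarantees only a constant factor more retention than the mask of Theorem 2.

### 4.2 RQ2: Pre-Training to Stationarity

Let $g_x$ be the gradients of a finite pool of examples at the pre-trained weights, and suppose all their mixtures are sparse. Suppose also that pre-training reached a stationary point on this pool, so that $\sum_x\pi_xg_x=0$ with all $\pi_x>0$. Then each $-g_x$ is a nonnegative combination of the other gradients. The cone they generate is a linear subspace, and much more can be retained.

**Theorem 4 (Sparse subspaces).** Let $\mathcal C$ be a $(k,c)$-sparse linear subspace and $0<c'<c$. Some mask satisfies
$$\gamma(S)\ge c',\qquad|S|\le\frac{k}{(\sqrt c-\sqrt{c'})^2}.$$
In particular, some mask has $R(S)\le16k/c^2$, and some covariance has $R(\Sigma)\le k/c$.

Conversely, in the parameter range of Theorem 1, there is a sparse subspace on which every mask has $R(S)\ge\frac1{20}\min\{d,k/c^2\}$ and every covariance has $R(\Sigma)\ge k/(10c)$.

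For $c=1/2$, a mask of size $8k$ retains $1/8$ of every gradient, compared with $1/(8k-7)$ for general cones.

Stationarity must be accurate for this to help. The cone in Theorem 3(b) is generated by the vectors $\sqrt\beta\,e_1\pm e_j$, whose average has only $\sqrt{\psi(k,c)}$ times their norm.

### 4.3 RQ3: The Size of the Mixtures

**Proposition 2 (Mixing threshold).** Let $\mathcal G\subset\mathbb R^d$ be any set of unit vectors. If every nonnegative combination of at most $50k/c$ of its elements is $(k,c)$-sparse, then the conclusions of Theorem 2 hold for $\mathcal G$. If $50k/c$ is replaced by $k/c$, there is such a set on which every covariance has $R(\Sigma)\ge d$.

Sparsity of small mini-batch gradients alone thus gives no guarantee of transfer. The guarantee begins with mixtures of $\Theta(k/c)$ gradients.

## 5 Conclusion

Sparsity that survives mixing forces a common mask of size $O(k/c)$. In the worst case, using that mask changes the rate factor from $k/c$ to $\min\{d,k^2/c^3\}$, and no selection rule avoids this. One additional direction restores linear dependence on $k$.

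The iteration lower bounds concern ZO-SGD with a perturbation fixed before the task, rather than all ZO algorithms. We do not treat mini-batch noise. The upper bounds apply to the masks constructed here and make no claim about the Fisher-diagonal rule. Finally, Theorem 2 gives the optimal scaling, but its constants are too large to certify a gain at $k/d=10^{-3}$.

# Appendix

Appendix A lists the notation. Appendix B gives the assumptions and proofs.

## A Notations

| Symbol | Meaning |
|---|---|
| $v(i)$, $e_i$ | $i$th entry of $v$; $i$th standard basis vector |
| $v_S=P_Sv$ | $v$ with its entries outside $S$ set to zero |
| $\mathbb R^S$ | vectors supported on $S$ |
| $\lVert v\rVert$ | Euclidean norm |
| $x_+$ | $\max\{x,0\}$ |
| $\Pi_{\mathcal K}$ | Euclidean projection onto a closed convex cone $\mathcal K$ |
| $\gamma$, $R$ | retention and rate factor (Definition 3) |
| $w'$, $\mathbb E_z$ | next iterate from $w$; expectation over that one step |

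## B Proofs

### B.1 Assumptions and Standard Facts

A task is *$L$-smooth* if its gradient is $L$-Lipschitz. It is *$\mu$-PL* if $\frac12\|\nabla F(w)\|^2\ge\mu(F(w)-F^*)$ for all $w$. On smooth tasks, all iterates have finite moments.

For $z\sim\mathcal N(0,\Sigma)$ and $\hat g=\langle g,z\rangle z$, the Gaussian moment formulas give
$$\mathbb E\hat g=\Sigma g,\qquad\mathbb E\hat g\hat g^\top=(g^\top\Sigma g)\Sigma+2\Sigma gg^\top\Sigma.\tag{2}$$
In particular, for $\Sigma=P_S$, $g=\nabla F(w)$ and $I\subseteq S$,
$$\mathbb E_z\|w'_I\|^2=\|w_I\|^2-2\eta\langle w_I,g_I\rangle+\eta^2\big(|I|\,\|g_S\|^2+2\|g_I\|^2\big).\tag{3}$$

For a closed convex cone $\mathcal K$, let $F_{\mathcal K}(w)=\frac12\|\Pi_{\mathcal K}w\|^2$. By Moreau's decomposition, this is half the squared distance to the polar cone. It is therefore convex and $1$-smooth, with gradient $\Pi_{\mathcal K}w$ and minimum $0$. It is $1$-PL because $\frac12\|\nabla F_{\mathcal K}\|^2=F_{\mathcal K}$.

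If $\mathcal K\subseteq\mathcal C$, then $F_{\mathcal K}$ and all its translates are tasks. In the lower bounds we may therefore choose the starting point freely, and translate it to any prescribed $w_0$.

### B.2 Proof for Proposition 1

(a) By (2), $\mathbb E\|\hat g\|^2\le3(\operatorname{Tr}\Sigma)\,g^\top\Sigma g$. Smoothness and the choice of $\eta$ give
$$\mathbb E_zF(w')\le F(w)-\frac\eta2\,g^\top\Sigma g\le F(w)-\frac{\|g\|^2}{6LR}.$$
Summing over $t$ gives the first bound. Applying the PL inequality and iterating gives the second. For the current top-$k$ mask, $\operatorname{Tr}\Sigma=k$ and $g^\top\Sigma g\ge c\|g\|^2$, so the same inequality holds with $R=k/c$.

(b) We may assume $R>2$. Let the unit vector $u\in\mathcal C$ attain $\gamma(\Sigma)$, and take $\mathcal K=\mathbb R_+u$. Then $F_{\mathcal K}=\rho^2/2$, where $\rho(w)=\langle u,w\rangle_+$. Start at $u$. If $\rho(w)>0$, then
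$$\mathbb E_z\rho(w')\ge\mathbb E_z\langle u,w'\rangle=(1-\eta\,u^\top\Sigma u)\rho(w)\ge(1-2/R)\rho(w).$$
The resulting inequality is trivial if $\rho(w)=0$. Iterate it and use $\mathbb E\rho^2\ge(\mathbb E\rho)^2$. ∎

### B.3 Proof for Theorem 1

**The cone.** Set
$$h=\lfloor k/2\rfloor-1,\qquad n=\lfloor h/c\rfloor,\qquad D=d-n-2,\qquad\delta=2c/\sqrt h.$$
The hypotheses give $h\ge k/5$ and $n+2\le k/(2c)\le d/2$. Hence
$$n\ge\frac{k}{10c},\qquad D\ge\frac d2,\qquad\delta^2\le\frac{20c^2}{k},\qquad\frac n{\delta^2}\ge\frac{k^2}{200c^3}.\tag{4}$$
Partition $\{3,\dots,d\}$ into sets $A$ and $B$ of sizes $n$ and $D$. Both have at least $h$ elements. Let $\mathcal C$ consist of all $v$ for which
$$v_B=p+q\quad\text{with}\quad p,q\in\mathbb R^B,\quad\delta\|p\|_1\le v(1),\quad\|q\|\le v(2).$$
There is no constraint on $v_A$. This is a convex cone. It is closed because $p$ and $q$ are bounded in terms of $v$.

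**Sparsity.** Let $v\in\mathcal C$. Let $J_A$ and $J_B$ index its $h$ largest entries in absolute value within $A$ and $B$. The set $J=\{1,2\}\cup J_A\cup J_B$ has at most $k$ elements. Since $h/n\ge c$,
$$\|v_{J_A}\|^2\ge c\|v_A\|^2.\tag{5}$$
Put $r=v_{B\setminus J_B}$ and $\tau=\|r\|_\infty$. Then
$$\|r\|^2=\langle r,p+q\rangle\le\frac{\tau v(1)}{\delta}+\frac{\|r\|^2+v(2)^2}{2}.$$
Rearranging, and using $2\sqrt h\,\tau v(1)\le h\tau^2+v(1)^2$ and $2c\le1$, we get
$$\|r\|^2\le\frac{\sqrt h\,\tau v(1)}{c}+v(2)^2\le\frac{h\tau^2+v(1)^2+v(2)^2}{2c}.$$
Let $E=v(1)^2+v(2)^2+\|v_{J_B}\|^2$. Since $h\tau^2\le\|v_{J_B}\|^2$, we have $\|r\|^2\le E/(2c)\le(1-c)E/c$. Equivalently, $E\ge c(E+\|r\|^2)$. Adding (5) shows that $v$ is $(k,c)$-sparse.

**Part (a).** If $A\not\subseteq S$, then $\gamma(S)=0$. If $B\subseteq S$, then $R(S)\ge|S|\ge d/2$. In the remaining case, $|S|\ge n$ and $S$ omits some $j\in B$. The vector $\delta e_1+e_j\in\mathcal C$ gives $\gamma(S)\le\delta^2$, so $R(S)\ge n/\delta^2$. Now apply (4).

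For a covariance $\Sigma$, average $v^\top\Sigma v$ over the $2D$ vectors $v=\delta e_1\pm e_j$ with $j\in B$. They lie in $\mathcal C$ and have norm at least $1$. Therefore
$$\gamma(\Sigma)\le\delta^2\Sigma_{11}+\frac1D\sum_{j\in B}\Sigma_{jj}\le\max\{\delta^2,1/D\}\operatorname{Tr}\Sigma,$$
and (4) gives the claim.

**Part (b).** Put $R_*=\min\{d,k^2/c^3\}$. We may assume $R_*>400$, so $D>200$. There are three cases. In each, the task does not depend on $\eta$, and $0<F(w_0)\le1$.

*Case 1: $S$ omits some $i\in A\cup\{2\}$.* Take $\mathcal K=\mathbb R_+e_i$ and $w_0=e_i$. The loss $F_{\mathcal K}$ never changes.

*Case 2: $S\supseteq A\cup\{2\}$, and $S$ omits some $j\in B$.* Let $u=(\delta e_1+e_j)/\sqrt{1+\delta^2}$ and $\mathcal K=\mathbb R^A+\mathbb R_+u$. Then
$$F(w)=F_{\mathcal K}(w)=\tfrac12\|w_A\|^2+\tfrac12\rho(w)^2,\qquad\rho(w)=\langle u,w\rangle_+.$$
Start from a point with $\|w_A\|=\rho(w)=1$.

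If $\eta\ge2/n$, equation (3) gives
$$\mathbb E_z\|w'_A\|^2\ge(1-2\eta+n\eta^2)\|w_A\|^2\ge\|w_A\|^2.$$
Hence $\mathbb EF(w_T)\ge1/2$.

If $\eta<2/n$, use $\mathbb E_z\langle u,w'\rangle=\langle u,w\rangle-\eta\|u_S\|^2\rho(w)$. By (4), $\eta\|u_S\|^2\le2\delta^2/n\le400/R_*$. As in the proof of Proposition 1(b), $\mathbb E_z\rho(w')\ge(1-400/R_*)\rho(w)$. Thus $\mathbb EF(w_T)\ge\frac12(1-400/R_*)^{2T}$.

*Case 3: $S\supseteq A\cup B\cup\{2\}$.* Let
$$\mathcal Q=\{xe_2+y:\ y\in\mathbb R^B,\ \|y\|\le x\},\qquad\mathcal K=\mathbb R^A+\mathcal Q.$$
Then $F(w)=F_{\mathcal K}(w)=\frac12\|w_A\|^2+\frac12\|\Pi_{\mathcal Q}w\|^2$. Start from a point with $\|w_A\|=\|w_B\|=1$ and $w(2)=0$, where $F=3/4$.

If $\eta<24/D$, then $\eta<48/d$. Since $\mathbb E_zw'_A=(1-\eta)w_A$, Jensen's inequality gives $\mathbb EF(w_T)\ge\frac12(1-48/d)^{2T}$.

Now let $\eta\ge24/D$. Write $x=w(2)$ and $y=w_B$, and define $V(w)=\|y\|^2-4x^2$. Where $V(w)>0$, we have $|x|<\|y\|/2$, and the projection onto the circular cone is
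$$\Pi_{\mathcal Q}w=\lambda\Big(e_2+\frac y{\|y\|}\Big),\qquad\lambda=\frac{x+\|y\|}{2}\ge\frac{\|y\|}{4}.$$
At such points, $\|y\|-4x\le12\lambda$ and $\|g_S\|^2\ge2\lambda^2$. Applying (3) with $I=B$ and $I=\{2\}$ gives
$$\begin{aligned}\mathbb E_zV(w')-V(w)&=-2\eta\lambda(\|y\|-4x)+\eta^2\big((D-4)\|g_S\|^2-6\lambda^2\big)\\&\ge\eta\lambda^2\big(\eta(2D-14)-24\big)\ \ge\ 0.\end{aligned}$$
It follows that $\mathbb E_z[V(w')_+]\ge V(w)_+$ at every $w$, since this is trivial where $V(w)\le0$. Hence $\mathbb E[V(w_T)_+]\ge V(w_0)=1$. Where $V>0$, we also have $F\ge\lambda^2\ge\|y\|^2/16\ge V/16$. Therefore $\mathbb EF(w_T)\ge1/16$. ∎

### B.4 Proof for Theorem 2

Consider the state after $m$ updates, made on unit vectors $u_1,\dots,u_m$ with signs $s_1,\dots,s_m$. Put
$$X^2=\|a\|^2+\|a'\|^2,\qquad Y^2=\|b\|^2+\|b'\|^2.$$

**Step 1: the entries of $b$ and $b'$ are bounded.** Each $q$ vanishes on the current mask, so the entries of $b$ and $b'$ there never change again. Thus $S$ only grows, and $\operatorname{supp}(a)\subseteq S$. Outside the mask, $|b(i)|+|b'(i)|<1$, and one update adds at most $2$. Hence
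$$\|b\pm b'\|_\infty\le3.\tag{6}$$

**Step 2: $X$ is small compared with $Y$.** At an update, $\|p\|^2<\alpha$ and $\langle a,p\rangle=\langle a,u\rangle<\alpha$. Therefore $\|a\|^2\le3\alpha m$.

Let $\Phi=\|b'\|^2-\frac{16}c\|a'\|^2$. The choice of $s$ makes the cross term in its increment nonnegative. Each update thus increases $\Phi$ by at least
$$\|q\|^2-\frac{16}c\|p\|^2\ge1-\frac c{65}-\frac{16}{65}\ge\frac{48}{65}.$$
It follows that
$$\Phi\ge\frac{48m}{65}=\frac{16}c\cdot3\alpha m\ge\frac{16}c\|a\|^2.$$
By the definition of $\Phi$, this gives
$$X\le\frac{\sqrt c}4\,Y,\qquad m\le\frac{65}{48}\,Y^2.\tag{7}$$

**Step 3: sparsity bounds $Y$.** The two vectors
$$v^\pm=(a\pm a')+(b\pm b')=\sum_{j=1}^m(1\pm s_j)u_j$$
are nonnegative combinations of the $u_j$, so they are $(k,c)$-sparse. By (6), any $k$ entries of $v^\pm$ have norm at most $3\sqrt k+\|a\pm a'\|$. Hence
$$\sqrt c\,\|b\pm b'\|\le\sqrt c\,\|v^\pm\|+\|a\pm a'\|\le3\sqrt k+2\|a\pm a'\|.$$
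Take the root mean square over the two signs. The parallelogram law, Minkowski's inequality and (7) give
$$\sqrt c\,Y\le3\sqrt k+2X\le3\sqrt k+\tfrac12\sqrt c\,Y.$$
Thus $Y^2\le36k/c$. By (7), $m\le49k/c$ and $\|a\|\le\frac32\sqrt k$. Each $i\in S$ has $b(i)^2+b'(i)^2\ge1/2$, so $|S|\le2Y^2\le72k/c$.

**Step 4: the consequences.** While some unit vector of $\mathcal C$ violates (1), give it to the algorithm. Each such vector causes an update, so the process stops at a pair satisfying (1).

Since $a$ is supported on $S$, the second alternative in (1) implies
$$\|u_S\|^2\ge\frac{\alpha^2}{\|a\|^2}\ge\frac{4c^2}{9\cdot65^2\,k}\ge\frac{c^2}{10^4k}.$$
The first alternative implies the same lower bound. Thus $R(S)\le72\cdot10^4\,k^2/c^3$.

For $\Sigma=P_S+aa^\top/\alpha$, either alternative gives $u^\top\Sigma u\ge\alpha$. Also,
$$\operatorname{Tr}\Sigma\le\frac{72k}c+\frac{65}{c}\cdot\frac{9k}4\le\frac{219k}c.$$
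Hence $R(\Sigma)\le65\cdot219\,k/c^2$. ∎

### B.5 Proof for Theorem 3

**Part (a).** Let $N$ attain the maximum defining $\beta$. The function $x\mapsto(cx-k+1)/x^2$ strictly increases on $(0,2(k-1)/c]$. Since $k\ge3$,
$$N\ge\lfloor2(k-1)/c\rfloor>k/c.\tag{8}$$
Fix a large integer $m>N$. Below, $o(1)$ denotes terms that tend to zero as $m\to\infty$, at a rate depending only on $k$ and $c$.

*A mask that is hard to improve.* Let $\Gamma(\ell)=\max_{|S|\le\ell}\gamma(S)$. This function is nondecreasing and takes values in $[0,1]$. Hence some $\ell\in\{0,m^3,\dots,(m^2-1)m^3\}$ satisfies
$$\Gamma(\ell+m^3)\le\Gamma(\ell)+m^{-2}.$$
Let $S_0$ attain $\gamma_0=\Gamma(\ell)$. Since $|S_0|\le m^5$, it suffices to prove $\gamma_0\ge\psi(k,c)-o(1)$.

*Vectors with disjoint large entries.* For $j=1,\dots,m$, choose a unit vector $u_j\in\mathcal C$ with $\|(u_j)_{S_{j-1}}\|^2\le\gamma_0+m^{-2}$, and set
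$$S_j=S_{j-1}\cup\{i:\ |u_j(i)|>1/m\}.$$
Each step adds at most $m^2$ coordinates. Thus $|S_{j-1}|\le\ell+m^3$, and $u_j$ exists.

Let $y_j=u_j-(u_j)_{S_0}$. Because $\|(u_j)_{S_0}\|^2\ge\gamma_0$, we have
$$1-\gamma_0-m^{-2}\le\|y_j\|^2\le1-\gamma_0,\qquad\|(y_j)_{S_{j-1}}\|\le1/m.$$
So for each coordinate $i$, at most one $j$ has $|y_j(i)|>1/m$.

*A sum with little cancellation.* For a uniformly random $N$-element set $I\subseteq[m]$,
$$\mathbb E\Big\|\sum_{j\in I}y_j\Big\|^2=\frac{N(m-N)}{m(m-1)}\sum_{j=1}^m\|y_j\|^2+\frac{N(N-1)}{m(m-1)}\Big\|\sum_{j=1}^my_j\Big\|^2\ge N(1-\gamma_0)-o(1).$$
Fix a set $I$ that attains at least this value. Write $v=\sum_{j\in I}u_j=x+y$, where $x=v_{S_0}$. Then
$$\|x\|^2\le N^2\gamma_0+o(1),\qquad\|y\|^2\ge N(1-\gamma_0)-o(1),$$
$$\|y\|_\infty^2\le\big(\sqrt{1-\gamma_0}+N/m\big)^2\le1-\gamma_0+o(1).$$

*Applying sparsity.* Choose $J$ with $|J|\le k$ and $\|v_J\|^2\ge c\|v\|^2$.

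If $J\cap S_0=\emptyset$, then $k\|y\|_\infty^2\ge c\|y\|^2$. This gives $(cN-k)(1-\gamma_0)\le o(1)$, so $\gamma_0\ge1-o(1)$ by (8).

Otherwise, at most $k-1$ elements of $J$ lie outside $S_0$, and
$$\|x\|^2+(k-1)\|y\|_\infty^2\ge c(\|x\|^2+\|y\|^2).$$
Substituting the three estimates gives $(1-c)N^2\gamma_0\ge(cN-k+1)(1-\gamma_0)-o(1)$. That is, $\gamma_0\ge\beta(1-\gamma_0)-o(1)$, which proves the claim.

**Part (b).** Write $v=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ and take
$$\mathcal C=\{(x,y):\ x\ge\sqrt\beta\,\|y\|_1\}.$$
A mask that omits coordinate $1$ retains nothing of $e_1$. A mask that omits $j>1$ retains at most $\beta/(1+\beta)$ of $\sqrt\beta\,e_1+e_j$.

It remains to check sparsity. Let $J$ index the $k-1$ largest entries of $y$ in absolute value. Keeping these entries and $x$, it suffices to show that
$$G(y)=(1-c)\beta\|y\|_1^2+\|y_J\|^2-c\|y\|^2\ge0.$$
We may assume $y\ge0$. If an entry on $J$ is zero, then $y=y_J$ and the claim holds. Otherwise, scale $y$ so that its smallest entry on $J$ is $1$. Lowering all entries on $J$ to $1$ does not increase $G$. It is therefore enough to prove
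$$(1-c)\beta\Big(\sum_iy(i)\Big)^2+(k-1)-c\|y\|^2\ge0\qquad\text{on }[0,1]^{d-1}.$$
Since $(1-c)\beta\le c$, the left side is concave in each coordinate, so its minimum is attained at a vertex. At a vertex with $N$ ones, it equals $(1-c)\beta N^2+k-1-cN$. This is nonnegative by the definition of $\beta$. ∎

### B.6 Proof for Theorem 4

**Upper bounds.** We run a random walk on pairs $(a,b)$ with $b\in[-1,1]^d$, starting from $(0,0)$. The current mask is $S=\{i:|b(i)|=1\}$.

While $\gamma(S)<c'$, choose a unit vector $u\in\mathcal C$ with $\|u_S\|^2<c'$. Put $p=u_S$ and $q=u-p\ne0$. The set of $t$ for which $b+tq\in[-1,1]^d$ is a compact interval with $0$ in its interior. Choose $t$ at random from its two endpoints, with mean zero, and move to $(a+tp,\ b+tq)$.

Every step enlarges $S$. The walk therefore stops within $d$ steps, at a mask with $\gamma(S)\ge c'$.

Let $Z^2=\mathbb E\sum t^2$, where the sum is over all steps. By orthogonality of martingale increments, the final state satisfies
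$$\mathbb E\|a+b\|^2=Z^2,\qquad\mathbb E\|a\|^2\le c'Z^2,\qquad\mathbb E|S|\le\mathbb E\|b\|^2\le Z^2.$$
Because $\mathcal C$ is a subspace, $a+b\in\mathcal C$. Its sparsity and $\|b\|_\infty\le1$ give $\sqrt c\,\|a+b\|\le\sqrt k+\|a\|$. Taking root mean squares,
$$\sqrt c\,Z\le\sqrt k+\sqrt{c'}\,Z.$$
Some outcome therefore has $|S|\le Z^2\le k/(\sqrt c-\sqrt{c'})^2$.

Taking $c'=c/4$ gives $R(S)\le16k/c^2$. Restriction to $S$ is injective on $\mathcal C$, so letting $c'\to0$ gives $\dim\mathcal C\le k/c$. The orthogonal projection onto $\mathcal C$, used as a covariance, has $R=\dim\mathcal C$.

**Lower bounds.** Take $A,B,J_A,n,D$ as in Appendix B.3, and let
$$\mathcal C=\mathbb R^A+\mathbb Ru,\qquad u=\sqrt c\,e_1+\sqrt{\frac{1-c}{D}}\sum_{j\in B}e_j.$$
By (5), the set $\{1\}\cup J_A$ certifies that each vector of $\mathcal C$ is sparse. A mask with positive retention contains $A$, and $u$ shows that $\gamma(S)\le c+|S|/D$. By (4),
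$$R(S)\ge\tfrac12\min\{n/c,\ D\}\ge\tfrac1{20}\min\{k/c^2,\ d\}.$$
For any covariance, $\gamma(\Sigma)\le\min_{i\in A}\Sigma_{ii}\le\operatorname{Tr}\Sigma/n$. Hence $R(\Sigma)\ge n\ge k/(10c)$. ∎

### B.7 Proof for Proposition 2

After $m$ updates, Appendix B.4 uses sparsity only for $v^+$ and $v^-$. These are nonnegative combinations of at most $m$ inputs, so its bounds hold whenever $m\le50k/c$. Update number $\lfloor49k/c\rfloor+1$ would fall in this range and contradict $m\le49k/c$. It therefore never occurs, and the whole proof applies to $\mathcal G$.

For the second statement, take $\mathcal G=\{e_1,\dots,e_d\}$. A combination of at most $k/c$ of these vectors has at most $k/c$ nonzero entries, so it is $(k,c)$-sparse. However, $\gamma(\Sigma)=\min_i\Sigma_{ii}\le\operatorname{Tr}\Sigma/d$. ∎
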